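# Probabilistic Decision Graphs and Junction Trees with Hidden Variables: Tight Size Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jaeger showed that a junction tree can be turned into a probabilistic decision graph (PDG) of linear size over the same variables. We extend this theorem to junction trees with hidden variables that are to be summed out, and we determine the cost of doing so. Suppose the tree has $K$ cliques and at most $r$ hidden states per separator, and can be traversed with $s$ stored messages. Then Kullback–Leibler error $\varepsilon$ is attained by a PDG whose size exceeds that of the tree by a factor $O((K/\varepsilon)^{(r-1)s/2})$. For bounded separators and fixed $s$ this factor is optimal up to a constant, over all PDG structures. Without hidden variables the construction is exact and gives Jaeger's theorem. For binary trees with bounded separators, linear size suffices at every fixed error per clique, whereas at fixed total error the worst case is quasi-polynomial. We also improve Jaeger's quadratic bound for the reverse transformation to a tight $\Theta(m\log m)$, for PDGs with $m$ nodes and edges over bounded ranges.

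## 1 Introduction

Probabilistic decision graphs represent distributions in the way that ordered binary decision diagrams represent Boolean functions. The case for using them in inference rests on a theorem of Jaeger (2004, Theorem 5.1): every junction tree can be compiled into a PDG of linear size.

That theorem keeps all the variables of the junction tree. Many models, however, have small junction trees only because they contain hidden variables. Mixtures, hidden Markov models and latent trees are examples. The distribution of interest is then the marginal on the observed variables. This marginal usually has no small junction tree of its own, so the theorem gives only an exponential bound for it. Jaeger points to the blowup under marginalization as a difficulty for PDGs, and for exact representations it cannot be avoided.

We therefore allow a small error and ask four questions. How large a PDG suffices for the observed marginal (section 3)? Can a different PDG structure do better (section 4)? When does the linear bound survive (section 5)? And how large a junction tree with hidden variables is needed to simulate a PDG (section 6)?

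The main result is the pair of Theorems 3.3 and 4.5. They give matching upper and lower bounds of order $(K/\varepsilon)^{(r-1)s/2}$ on the ratio of the two sizes. The closest earlier bounds known to us concern hidden Markov chains with positive transition probabilities, read in temporal order (Feng & Meng 2026). Our upper bound holds for all junction trees and all tables, and our lower bound holds for all PDG structures. Section 7 gives a fuller comparison and the sources of the techniques.

## 2 Definitions

Throughout, $\boldsymbol X=X_1,\dots,X_n$ are observed variables and $\boldsymbol H$ is a set of hidden variables. Every variable has finitely many values, and at least two. We write $w(\boldsymbol Y)$ for the number of instantiations of a set $\boldsymbol Y$, with $w(\emptyset)=1$, and $k_i$ for the number of values of $X_i$. Entropy $\mathrm{Ent}$, mutual information $I$ and Kullback–Leibler divergence $\mathrm{KL}$ are measured in nats.

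**Definition 2.1** (Jaeger 2004) A *PDG* $G$ consists of a rooted forest on $\boldsymbol X$ and a set $V_i$ of nodes for each $X_i$, with $|V_i|=1$ if $X_i$ is a root. A node $\nu\in V_i$ carries a distribution $p^\nu$ for $X_i$. For each value of $X_i$ and each child $X_j$ of $X_i$, it has one edge into $V_j$. By following these edges, an instantiation $\boldsymbol x$ reaches one node $\nu_i(\boldsymbol x)$ in each $V_i$. The distribution and the size of $G$ are
$$P_G(\boldsymbol x)=\prod_i p^{\nu_i(\boldsymbol x)}(x_i),\qquad |G|=\sum_i|V_i|\,k_i .$$

Two properties follow directly from the product formula.

- **(P1)** Two variables that are incomparable in the forest are independent given their common ancestors.
- **(P2)** If the forest is a chain, then the conditional distribution of $X_i$ and all later variables, given the earlier ones, depends only on the node reached in $V_i$.

**Definition 2.2** A *junction tree* $J$ is a rooted tree of $K$ *cliques*. These are subsets of $\boldsymbol X\cup\boldsymbol H$, and those containing any given variable form a nonempty connected subtree. Each clique carries a nonnegative table, and the product of the tables is a distribution $P$. The size of $J$ is $|J|=\sum_C w(C)$. We call $J$ *binary* if every clique has at most two children. The *error* of a PDG $G$ for $J$ is $\mathrm{KL}(P_{\boldsymbol X}\,\|\,P_G)$, where $P_{\boldsymbol X}$ is the observed marginal.

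By Pinsker's inequality, error $\varepsilon$ implies that the probability of every observable event is correct to within $\sqrt{\varepsilon/2}$.

Cliques need not be maximal, and separators may be empty. The *separator* $S_C$ is the intersection of $C$ with its parent, and is empty at the root. Its observed and hidden parts are $\boldsymbol O_C$ and $\boldsymbol H_C$. We use the usual Markov property: given $S_C$, the variables in the subtree at $C$ are independent of the variables in the remaining cliques.

Put $r=\max_C w(\boldsymbol H_C)$. Let $q$ be the maximum of $w(\boldsymbol O_C)$ over the cliques $C$ incident with some separator that contains a hidden variable. If there is no such clique, put $q=1$. Our third parameter describes the shape of the tree.

**Definition 2.3** A *schedule* selects a set of *top* cliques that includes every $C$ with $\boldsymbol H_C=\emptyset$. It is *standard* if it selects no others. Cutting the edge above each top clique divides $J$ into *blocks*. The schedule also orders each block linearly, with children before their parents.

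Let $C$ lie in a block with top clique $T$. A clique $D$ of that block is *pending* at $C$ if $D$ precedes $C$ but the parent of $D$ does not. The set $\mathit{new}(C)$ consists of the observed variables of $C$ that belong neither to $\boldsymbol O_T$ nor to an earlier clique of the block.

The *load* $s$ of the schedule is the largest number of cliques pending at $C$, taken over those $C$ that have $\mathit{new}(C)\ne\emptyset$ or have no child in their block.

The load is a register count of the kind used for evaluating expression trees (Sethi & Ullman 1970). A hidden Markov chain has a standard schedule of load at most 1. Without hidden variables every block is a single clique, so that $r=q=1$ and $s=0$.

**Lemma 2.4** In a binary junction tree, a block of $b$ cliques can be ordered so that at most $\log_2(b+1)$ cliques are pending at any clique.

**Proof:** Recursively list the larger child subtree, then the smaller one, then the root. The bound holds at the root, since a root with $d\le2$ children has $b+1\ge 2^d$. In the larger subtree it holds by induction. If the smaller subtree has $b'$ cliques, then at most $1+\log_2(b'+1)\le\log_2(b+1)$ cliques are pending there. □

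## 3 From Junction Trees to PDGs

Our PDG branches at separators that are fully observed. Elsewhere it reads the cliques one after another and remembers a rounded message for each pending clique. The rounding uses a version of the channel quantization bound of Kartowsky and Tal (2017). We include a proof, which gives an absolute constant in the base.

**Lemma 3.1** Let $U$ and $H$ be finite random variables, where $H$ has at most $r$ values, and let $0<\delta\le1$. There is a function $Z$ of $U$ with $I(H;U\mid Z)\le\delta$ that takes at most
$$L:=(300/\delta)^{(r-1)/2}$$
values.

**Proof:** The case $r=1$ is trivial. Otherwise put $t=\sqrt{r/\delta}$ and $\pi_h=P(H=h\mid U)$, and let $Z=(\lfloor t\sqrt{\pi_h}\rfloor)_{h=1}^r$. Values of $U$ with probability zero are sent to any vector that already occurs.

Given $Z$, the variable $\pi_h$ lies in an interval $[a,b]$ with $\sqrt b-\sqrt a=1/t$. If its conditional mean $\bar\pi_h$ is positive, then
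$$\frac{\mathrm{Var}(\pi_h\mid Z)}{\bar\pi_h}\le\frac{(b-\bar\pi_h)(\bar\pi_h-a)}{\bar\pi_h}=a+b-\bar\pi_h-\frac{ab}{\bar\pi_h}\le\frac1{t^2}.$$
Since KL divergence is at most $\chi^2$ divergence, $I(H;U\mid Z)=E\,\mathrm{KL}(\pi\|\bar\pi)\le r/t^2=\delta$.

Every occurring vector $z$ satisfies $\|z\|_2\le t<\|z+\mathbf 1\|_2$. Hence no two of them differ by a nonzero multiple of $\mathbf 1$, and $z$ is determined by $z-(\min_h z_h)\mathbf 1$. The latter is a nonnegative integer vector with a zero coordinate and with sum at most $t\sqrt r=r/\sqrt\delta$. The number of such vectors is at most
$$r\binom{\lfloor r/\sqrt\delta\rfloor+r-1}{r-1}\le\bigl(2e(1+2/\sqrt\delta)\bigr)^{r-1}\le(6e/\sqrt\delta)^{r-1}\le L.\qquad\square$$

**Proposition 3.2** Given a junction tree $J$, a schedule of load $s$, and $0<\delta\le1$, one can construct a PDG $G$ on $\boldsymbol X$ with
$$|G|\le2q^{s+1}L^s|J|,\qquad \mathrm{KL}(P_{\boldsymbol X}\|P_G)\le\delta K'+\sum_{T\text{ top}}\ln w(\boldsymbol H_T),\tag{1}$$
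where $K'$ is the number of cliques that are not top cliques. The construction takes a number of arithmetic operations and comparisons polynomial in $|J|$ and $(qL)^{s+1}$.

**Proof:** *Variables.* The sets $\mathit{new}(C)$ partition $\boldsymbol X$. Indeed, an observed variable is new exactly once in the block containing its highest clique. In any other block where it occurs, it belongs to $\boldsymbol O_T$.

Moreover, for $C$ in a block with top $T$,
$$C\cap\boldsymbol X\subseteq \mathit{new}(C)\cup\boldsymbol O_T\cup\bigcup_{D\text{ pending at }C}\boldsymbol O_D.\tag{2}$$
To see this, let a variable of $C$ occur in an earlier clique of the block. The path from that clique to $C$ leaves the set of earlier cliques. This set is closed under descendants within the block, so the path leaves it along the edge from a pending clique $D$ to its parent. The variable then belongs to $S_D$.

*Messages and states.* Working upwards, define for each non-top clique $C$
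$$U_C=\bigl(C\cap\boldsymbol X,\ (Z_D)_{D\text{ a child of }C\text{ in its block}}\bigr),$$
and obtain $Z_C$ by applying Lemma 3.1 to $U_C$ and $\boldsymbol H_C$. Thus $Z_C$ is a function of the observed variables in the cliques of the block at or below $C$. The *state* at any clique $C$ is
$$\sigma_C=\bigl(\boldsymbol O_T,\ (\boldsymbol O_D,Z_D)_{D\text{ pending at }C}\bigr).$$

The *predecessor* of $C$ is the previous clique of its block. For the first clique of a block it is the parent in $J$ of the top clique, if that parent exists. This defines a new tree on the cliques, whose root has a constant state. By (2), the state of a clique is a function of the state and the new variables of its predecessor.

*The PDG.* In the new tree, replace each $C$ by a chain of the variables in $\mathit{new}(C)$. For each value of $\sigma_C$ take a complete decision tree on these variables that represents $P(\mathit{new}(C)\mid\sigma_C)$. Distributions conditioned on null events are chosen arbitrarily. Connect the decision trees according to the state transitions, composing transitions across cliques without new variables. A variable with no variable above it has a constant state and becomes a root. We obtain a PDG with
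$$P_G=\prod_C P(\mathit{new}(C)\mid\sigma_C).\tag{3}$$

Each decision tree for $C$ has size at most $2w(\mathit{new}(C))$. If $C$ forms a block by itself, there are $w(\boldsymbol O_C)$ such trees, of total size at most $2w(C)$. For any other $C$ with new variables there are at most $q(qL)^s$ such trees. This proves the size bound.

*Error within a block.* Let a block be ordered as $C_1,\dots,C_b=T$. Write $Y_j=\mathit{new}(C_j)$ and $\sigma_j=\sigma_{C_j}$, so that $\sigma_1=\boldsymbol O_T$. For $j<b$, the state $\sigma_{j+1}$ is a function of $(\sigma_j,Y_j)$. Therefore
$$\mathrm{Ent}(Y_{\ge j}\mid\sigma_j)=\mathrm{Ent}(Y_j\mid\sigma_j)+\mathrm{Ent}(Y_{>j}\mid\sigma_{j+1})-I(Y_{>j};\sigma_j,Y_j\mid\sigma_{j+1}).\tag{4}$$
We show that the mutual information in (4) is at most $\delta$.

Put $C=C_j$, and let $A$ be $\sigma_j$ with the entries for the children of $C$ removed. Then $(\sigma_j,Y_j)$ and $(A,U_C)$ determine each other, and $\sigma_{j+1}=(A,\boldsymbol O_C,Z_C)$.

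A pending clique that is not a child of $C$ is neither a descendant nor an ancestor of $C$, so its subtree is disjoint from the subtree at $C$. The later cliques of the block, including $T$, also lie outside the subtree at $C$. By the Markov property, $(A,Y_{>j})$ is independent of $U_C$ given $(\boldsymbol O_C,\boldsymbol H_C)$. Since $\boldsymbol O_C$ and $Z_C$ are functions of $U_C$,
$$\begin{aligned}
I(Y_{>j};U_C\mid A,\boldsymbol O_C,Z_C)&\le I(A,Y_{>j};U_C\mid\boldsymbol O_C,Z_C)\\
&\le I(\boldsymbol H_C;U_C\mid\boldsymbol O_C,Z_C)\le I(\boldsymbol H_C;U_C\mid Z_C)\le\delta .
\end{aligned}$$
Summing (4), and writing $\boldsymbol X_T=Y_1\cup\dots\cup Y_b$, we get
$$\sum_{j=1}^b\mathrm{Ent}(Y_j\mid\sigma_j)\le\mathrm{Ent}(\boldsymbol X_T\mid\boldsymbol O_T)+(b-1)\delta.\tag{5}$$

*Error between blocks.* List the blocks so that each precedes those below it. Let $\boldsymbol X_{<T}$ be the variables that are new in blocks listed before the block of $T$. This set contains $\boldsymbol O_T$, and it is independent of $\boldsymbol X_T$ given $(\boldsymbol O_T,\boldsymbol H_T)$. Hence
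$$\mathrm{Ent}(\boldsymbol X_T\mid\boldsymbol O_T)-\mathrm{Ent}(\boldsymbol X_T\mid\boldsymbol X_{<T})=I(\boldsymbol X_T;\boldsymbol X_{<T}\mid\boldsymbol O_T)\le\ln w(\boldsymbol H_T).\tag{6}$$
By (3), the error equals $\sum_C\mathrm{Ent}(\mathit{new}(C)\mid\sigma_C)-\mathrm{Ent}(\boldsymbol X)$. The error bound now follows from (5), (6) and $\mathrm{Ent}(\boldsymbol X)=\sum_T\mathrm{Ent}(\boldsymbol X_T\mid\boldsymbol X_{<T})$.

*Computation.* The number of pending cliques increases only after a clique with no child in its block, and then by one. It therefore never exceeds $s+1$.

Given the variables of $C$, the messages of its children are independent with distributions $P(Z_D\mid S_D)$. So the distribution of $(U_C,\boldsymbol H_C)$, the function $Z_C$ and the table $P(Z_C\mid S_C)$ can be computed upwards by enumeration. To obtain an entry of $P(\sigma_C,\mathit{new}(C))$, replace the subtree at each pending $D$ by the factor $P(Z_D=z_D\mid S_D)$, enter the observed values as evidence, and run one junction tree propagation. All of this fits within the stated bound. □

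**Theorem 3.3** Let $J$ be a junction tree with $K$ cliques, parameters $r$ and $q$, and a standard schedule of load $s$. For every $0<\varepsilon\le K$ one can construct a PDG $G$ on the observed variables with error at most $\varepsilon$ and
$$|G|\le2q^{s+1}\Bigl(\frac{300K}{\varepsilon}\Bigr)^{(r-1)s/2}|J|.\tag{7}$$
If no separator contains a hidden variable, then $P_G=P_{\boldsymbol X}$ and $|G|\le2|J|$.

**Proof:** Apply Proposition 3.2 with $\delta=\varepsilon/K$. For a standard schedule the sum in (1) vanishes. In the last case we also have $K'=0$, $q=1$ and $s=0$. □

The last sentence of the theorem contains Jaeger's Theorem 5.1. The bound (7) does not depend on the entries of the tables, which may be zero or arbitrarily small.

## 4 Lower Bounds

A PDG is free to use a forest unrelated to the junction tree. We now show that this freedom does not improve the exponent in (7).

Fix $r\ge2$ and $s\ge1$, and take the complete ternary tree of height $s$. Give each vertex $v$ a hidden variable $H_v$ with $r$ values. The root variable is uniform. Every other variable copies its parent with probability $1/2$, and is otherwise drawn afresh from the uniform distribution. This is the usual broadcast process (see Evans, Kenyon, Peres & Schulman 2000 for two states).

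Choose $\varphi:\{1,\dots,r\}\to\mathbb R^{r-1}$ so that its coordinates, together with the constant 1, are an orthonormal basis under the uniform distribution. Then $\|\varphi(h)\|_2^2=r-1$ for every $h$. For leaves $u,v$ let $\ell(u,v)$ be the height of their lowest common ancestor, with $\ell(u,u)=0$. We have
$$E\varphi(H_u)=0,\qquad E\,\varphi(H_u)\varphi(H_v)^{\top}=4^{-\ell(u,v)}\,\mathrm{Id}.\tag{8}$$

A *ladder* is a list of distinct leaves $u_1,v_1,\dots,u_s,v_s$ with $\ell(u_i,v_j)=\max(i,j)$ for all $i,j$.

**Lemma 4.1** For every linear order of the leaves there are a ladder and an initial segment that contains all the $u_j$ and none of the $v_j$.

**Proof:** For $s=1$ take the first and the last leaf. For $s>1$ apply induction to the three subtrees of the root. Extend each resulting segment to an initial segment of the whole order without changing its intersection with that subtree. Number the subtrees so that these segments satisfy $A_1\subseteq A_2\subseteq A_3$. Then $A_2$ contains a leaf $u_s$ of the first subtree and misses a leaf $v_s$ of the third. Append these leaves to the ladder of the second subtree. □

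Each leaf will be observed through a weak channel. Put
$$\beta=\frac{4^{-s}}{100r^2s},\qquad\eta=\frac{\beta}{r3^s},\qquad\alpha=\eta^24^{-s}.$$
For a family $y=(y_u)$ of vectors in $[-1,1]^{r-1}$, indexed by the leaves, define a distribution of the hidden variables by
$$P_y(\boldsymbol h)\propto P(\boldsymbol h)\prod_u\bigl(1+\eta\langle y_u,\varphi(h_u)\rangle\bigr).\tag{9}$$
Let $\mu_v(y)$ be the mean of $\varphi(H_v)$ under $P_y$. We will repeatedly use the elementary inequality
$$|\mathrm{Cov}_Q(f,g)-\mathrm{Cov}_{Q'}(f,g)|\le3\|Q-Q'\|_1\|f\|_\infty\|g\|_\infty.\tag{10}$$

**Lemma 4.2** (a) For all $y$ and all leaves $u,v$, the covariance of $\varphi_1(H_u)$ and $\varphi_1(H_v)$ under $P_y$ is at least $4^{-s}/2$.

(b) If $y$ and $y'$ agree outside the leaves $u_1,\dots,u_s$ of a ladder, then
$$\max_j\|\mu_{v_j}(y)-\mu_{v_j}(y')\|_\infty\ge\tfrac25\,\eta\,4^{-s}\|y-y'\|_\infty .$$

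**Proof:** Since $|\langle y_u,\varphi(h)\rangle|\le r$, the product over leaves in (9) lies in $[1-\beta,e^\beta]$. Thus the density of $P_y$ with respect to $P$ lies in $[1-3\beta,1+3\beta]$. By (8) and (10),
$$\bigl|\mathrm{Cov}_{P_y}(\varphi_a(H_v),\varphi_b(H_u))-4^{-\ell(u,v)}1_{a=b}\bigr|\le9\beta r.\tag{11}$$
This gives (a).

For (b), differentiation of (9) yields
$$\frac{\partial\mu_{v,a}}{\partial y_{u,b}}=\eta\,\mathrm{Cov}_{P_y}\Bigl(\varphi_a(H_v),\frac{\varphi_b(H_u)}{1+\eta\langle y_u,\varphi(H_u)\rangle}\Bigr).$$
The second argument differs from $\varphi_b(H_u)$ by at most $\beta\sqrt r$. By (11), the derivative is therefore within $10\beta r\eta$ of $\eta4^{-\ell(u,v)}1_{a=b}$.

Put $z_i=y_{u_i}-y'_{u_i}$ and integrate along the segment from $y'$ to $y$. This gives
$$\mu_{v_j}(y)-\mu_{v_j}(y')=\eta(g_j+e_j),\qquad g_j=\sum_i4^{-\max(i,j)}z_i,$$
where $\|e_j\|_\infty\le10\beta r^2s\|z\|_\infty=4^{-s}\|z\|_\infty/10$. The main terms satisfy
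$$g_s=4^{-s}\sum_{i\le s}z_i,\qquad g_j-g_{j+1}=3\cdot4^{-j-1}\sum_{i\le j}z_i\quad(j<s).$$
Every partial sum of the $z_i$ thus has norm at most $4^s\|g\|_\infty$. Hence $\|g\|_\infty\ge4^{-s}\|z\|_\infty/2$, and subtracting the bound on $e_j$ proves (b). □

For an integer $N\ge2$, let $\Gamma$ consist of $N$ equally spaced points from $-1$ to $1$. Attach to each leaf $u$ one observed variable $X_u$ with range $\Gamma^{r-1}$ and
$$P(X_u=x\mid H_u=h)=N^{-(r-1)}\bigl(1+\eta\langle x,\varphi(h)\rangle\bigr).$$
Then $E[X_u\mid H_u]=\eta\tau\varphi(H_u)$, where $\tau=\frac{N+1}{3(N-1)}\ge\frac13$. Given the values $y_u$ of some observed variables, the hidden variables have distribution $P_y$, with $y_u=0$ at the other leaves. Call the observed marginal $R_N$.

**Lemma 4.3** If $\mathrm{KL}(R_N\|P_G)\le(\alpha/(40N))^2$, then some variable has more than $N^{(r-1)s}/2$ nodes in $G$.

**Proof:** Since $R_N$ is strictly positive, so is $P_G$. For any set $A$ of variables, the chain rule and Pinsker's inequality give
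$$\mathrm{KL}(R_N\|P_G)\ge\tfrac12\,E_y\,\|R_N(\cdot\mid y)-P_G(\cdot\mid y)\|_1^2.\tag{12}$$
Here $y$ is an instantiation of $A$ drawn from $R_N$, and the conditional distributions are those of the variables outside $A$.

We first show that the forest is a chain. Suppose $X_u$ and $X_v$ are incomparable, and let $A$ be their common ancestors. Given any $y$, their first coordinates have covariance zero under $P_G$, by (P1). Under $R_N$ the covariance is at least $\eta^2\tau^24^{-s}/2\ge\alpha/18$, by Lemma 4.2(a). By (10) and (12), the divergence is at least $\frac12(\alpha/54)^2$. This contradicts the hypothesis, since $N\ge2$.

Now apply Lemma 4.1 to the chain, and let $A$ be the resulting segment. Group the instantiations of $A$ by their values outside $u_1,\dots,u_s$. Each group has $N^{(r-1)s}$ members. For distinct $y,y'$ in one group, Lemma 4.2(b) shows that the conditional means of some coordinate of some $X_{v_j}$ differ by at least $\eta\tau\cdot\frac25\eta4^{-s}\cdot\frac2N$. Consequently
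$$\|R_N(\cdot\mid y)-R_N(\cdot\mid y')\|_1\ge\frac{\alpha}{4N}.\tag{13}$$

Call $y$ *good* if the distance in (12) is less than $\alpha/(8N)$. By (P2) and (13), good members of the same group reach distinct nodes at the first variable after $A$. Suppose this variable has at most $N^{(r-1)s}/2$ nodes. Then at least half of all instantiations of $A$ are not good. Each instantiation has at least $1-\beta\ge1/2$ times its uniform probability. Hence (12) is at least $\frac18(\alpha/(8N))^2$, again a contradiction. □

We pass from a very small error to a prescribed one by taking independent copies. The next lemma allows the PDG to interleave them in any way.

**Lemma 4.4** Let $Q=Q_1\times\dots\times Q_M$, where the factors are distributions on disjoint sets of variables, and let $\mathrm{KL}(Q\|P_G)\le\varepsilon$. For at least $M/2$ indices $j$ there is a PDG $G_j$ with $\mathrm{KL}(Q_j\|P_{G_j})\le2\varepsilon/M$ in which no variable has more nodes than it has in $G$.

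**Proof:** Fix values $\boldsymbol x_{-j}$ for the variables outside the $j$th set. Bypass the nodes of these variables by following the edges for the fixed values, and discard unreachable nodes. This leaves a PDG $G_j(\boldsymbol x_{-j})$ on the $j$th set, whose forest is given by the inherited ancestor relation.

Grouping the factors of $P_G$ gives $P_G(\boldsymbol x)=\prod_jP_{G_j(\boldsymbol x_{-j})}(\boldsymbol x_j)$. As the sets are independent under $Q$,
$$\mathrm{KL}(Q\|P_G)=\sum_jE_{\boldsymbol x_{-j}}\mathrm{KL}\bigl(Q_j\|P_{G_j(\boldsymbol x_{-j})}\bigr).$$
At least half of the summands are at most $2\varepsilon/M$. For each of these, choose a minimizing $\boldsymbol x_{-j}$. □

**Theorem 4.5** For every $r\ge2$ there is a constant $c\in(0,1)$ with the following property. Let $s\ge1$, let $K$ be a positive multiple of $\kappa_s=(7\cdot3^s-5)/2$, and let $0<\varepsilon\le c^sK$. There is a binary junction tree $J$ with $K$ cliques, parameters $r$ and $q=1$, and a standard schedule of load $s$, such that every PDG with error at most $\varepsilon$ satisfies
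$$|G|\ge\Bigl(\frac{c^sK}{\varepsilon}\Bigr)^{(r-1)s/2}|J|.$$

**Proof:** Represent $R_N$ with one clique for each edge of the ternary tree, one clique $\{H_u,X_u\}$ for each leaf, and two copies of $\{H_v\}$ for each inner vertex. The first copy joins two of the three branches below $v$, and the second joins the result to the third branch. This is a binary junction tree with $\kappa_s$ cliques, each having at most $rN^{r-1}$ entries. Its nonempty separators are single hidden variables.

List the cliques from left to right, children first. Only leaf cliques have new variables, and at a leaf each inner ancestor in the ternary tree accounts for at most one pending clique. The load is therefore $s$.

Let $J$ consist of $M=K/\kappa_s$ independent copies, each attached below a leaf of the previous one by an empty separator. Take
$$N=\Bigl\lfloor\frac\alpha{40}\sqrt{\frac M{2\varepsilon}}\Bigr\rfloor .$$
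There is $c_1\in(0,1)$, depending only on $r$, with $\alpha^2/(3200\kappa_s)\ge4c_1^s$ for all $s\ge1$. Put $c=c_1/(48r)^2$. The condition on $\varepsilon$ gives $N\ge2$ and $N^2\ge c_1^sK/\varepsilon$.

By Lemmas 4.3 and 4.4, at least $M/2$ variables have more than $N^{(r-1)s}/2$ nodes in $G$. Each of these variables has $N^{r-1}$ values, while $|J|\le M\kappa_srN^{r-1}$. Hence $|G|/|J|\ge N^{(r-1)s}/(4r\kappa_s)$. The claim follows because $4r\kappa_s\le(48r)^s$. □

For fixed $r$ and $s$ and bounded $q$, Theorems 3.3 and 4.5 differ only by a constant factor. The observed ranges in Theorem 4.5 grow with $K/\varepsilon$, and this growth is counted in $|J|$. Large ranges are not needed for a superpolynomial lower bound, however.

**Theorem 4.6** For every fixed $\varepsilon>0$ there are Bayesian networks with an arbitrarily large number $n$ of variables, all binary and each with at most one parent, whose observed marginals require PDGs of size $n^{\Omega(\log n)}$ at error $\varepsilon$. There are also such networks that require size $2^{\Omega(n)}$ at error zero.

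**Proof:** Take $r=2$, hidden values $\pm1$, and $\varphi(h)=h$. For an even number $k$, attach observed variables $X_{u,1},\dots,X_{u,k}\in\{\pm1\}$ to each leaf $u$, with
$$P(X_{u,i}=x\mid H_u=h)=\frac{e^{\theta_ixh}}{2\cosh\theta_i},\qquad\theta_i=\eta2^{-i}.$$
Given any set of these bits, the hidden variables have distribution $P_y$, where $\eta y_u=\tanh\sum_i\theta_ix_{u,i}$ and the sum runs over the given bits. Different assignments to the same bits of $u$ yield values $y_u$ at least $2^{-k}$ apart. Also $E[X_{u,i}\mid H_u]=H_u\tanh\theta_i$, with $\tanh\theta_i\ge\eta2^{-k-1}$. Every partial instantiation has at least $1-3^s\eta\ge1/2$ times its uniform probability.

Put $\gamma=\alpha4^{-k}$. We claim that error at most $(\gamma/40)^2$ forces more than $2^{ks/2-1}$ nodes at some variable. We follow the proof of Lemma 4.3.

By Lemma 4.2(a), any two bits have covariance at least $\gamma/8$ given any set of other bits. An incomparable pair would thus force error at least $\frac12(\gamma/24)^2$, so the forest is a chain.

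Order the leaves by the time at which the chain has read $k/2$ of their bits, and apply Lemma 4.1. Cut the chain at this time for the last leaf of the segment. At least $k/2$ bits of each $u_j$ lie before the cut, and some bit of each $v_j$ lies after it.

Group the instantiations before the cut by their values outside the bits of $u_1,\dots,u_s$. Each group has at least $2^{ks/2}$ members. By Lemma 4.2(b), the conditional distributions after the cut for two members of a group are at $L_1$ distance at least $\gamma/5$. If the next variable had at most $2^{ks/2-1}$ nodes, the error would be at least $\frac18(\gamma/10)^2$. This proves the claim.

For fixed $\varepsilon>0$, take $k=2s$ and $M=\lceil2\varepsilon(40/\gamma)^2\rceil$ independent copies. Then $n=2^{\Theta(s)}$, and Lemma 4.4 gives $|G|\ge2^{s^2-1}$. For error zero, take one copy with $s=1$, so that $n=3k+4$. □

## 5 Linear and Quasi-Polynomial Size

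We now remove the load from the statements. We consider binary junction trees, and write "$r$ and $q$ fixed" to mean that these parameters are bounded by given constants. Any junction tree can be made binary by duplicating cliques. When clique tables have bounded size, this changes $|J|$ by a constant factor and keeps $r$ and $q$ bounded.

**Theorem 5.1** (a) For fixed $r\ge2$ and $\varepsilon>0$, the worst-case size of the smallest PDG with error at most $\varepsilon$ is $|J|^{\Theta(\log|J|)}$.

(b) For fixed $r\ge2$ and $q$, and for $0<\delta\le1/2$, let $f(\delta)$ be the least number such that every binary junction tree has a PDG of size at most $f(\delta)|J|$ and error at most $\delta K$. Then $f(\delta)$ is finite, and
$$f(\delta)=\exp\bigl(\Theta(\log^2(1/\delta))\bigr)\qquad(\delta\to0).$$

**Proof:** (a) We may assume $\varepsilon\le1$ for the upper bound. Lemma 2.4 gives a standard schedule with $s\le\log_2(K+1)$. Since $q,K\le|J|$, the upper bound follows from (7). The networks of Theorem 4.6 have binary junction trees of size $\Theta(n)$ with $r=2$, which gives the lower bound.

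(b) Put $b=\lceil2\ln r/\delta\rceil$. Working upwards, make $C$ a top clique if $\boldsymbol H_C=\emptyset$, or if at least $b$ cliques of its subtree have not yet been placed in a block. Each block then has at most $2b-1$ cliques, and at most $K/b$ top cliques have a hidden variable in their separator. Lemma 2.4 gives load $s\le\log_2(2b)$.

Apply Proposition 3.2 with $\delta/2$. The error is at most $\delta K/2+(K/b)\ln r\le\delta K$. The size is at most $2q^{s+1}(600/\delta)^{(r-1)s/2}|J|$, as required.

For the lower bound, apply Theorem 4.5 with $\varepsilon=\delta K$ and the largest $s$ for which $c^{2s}\ge\delta$. Then $s=\Theta(\log(1/\delta))$ and $f(\delta)\ge\delta^{-(r-1)s/4}$. □

Part (b) shows that the linear bound does extend to hidden variables, for every binary tree shape, when accuracy is measured by the loss in log-likelihood per clique.

## 6 From PDGs to Junction Trees

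Jaeger (2004, Theorem 5.3) simulates a PDG by a junction tree with hidden variables of quadratic size. He notes that the size becomes linear if zero entries are omitted. For ordinary tables and bounded ranges we can determine the exact order.

In this section $m$ counts the nodes and edges of the PDG. It is $\Theta(|G|)$ when the ranges and the degrees of the forest are bounded. We use the following theorem (Burckel, Gioan & Thomé 2014): *every map $\{0,1\}^b\to\{0,1\}^b$ is a composition of at most $4b-3$ maps, each of which changes only one coordinate.* The new value of that coordinate may depend on all $b$ current values.

**Theorem 6.1** For variables with ranges of bounded size, every PDG with $m\ge2$ nodes and edges represents the observed marginal of a junction tree of size $O(m\log m)$. This order is optimal, even for binary variables arranged in a chain.

**Proof:** Delete unreachable nodes. Encode the node reached in $V_i$ by $\lceil\log_2|V_i|\rceil$ hidden bits, and encode a copy of $X_i$ by $\lceil\log_2k_i\rceil$ further bits. Let $b$ be the total number of these bits, so that $2^b=O(|V_i|)$. One clique of size $O(|V_i|)$ generates $X_i$ and its copy from the code of the node. Unused codes are given an arbitrary distribution.

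For a child $X_j$ of $X_i$ we have $|V_j|\le|V_i|k_i\le2^b$. The successor function therefore extends to a map on $\{0,1\}^b$ whose leading output bits encode the node reached in $V_j$. Decompose this map by the cited theorem. Represent each step by a deterministic table on the $b$ current bits and one fresh bit, which then replaces the changed coordinate.

These cliques form a path from the clique of $X_i$ to that of $X_j$, and each bit occupies a connected set of cliques. The path has size $O(b2^b)=O(|V_i|\log m)$. As $G$ has at least $|V_i|$ edges from $V_i$ to $V_j$, the total size is $O(m\log m)$.

For the lower bound, let $X_1,\dots,X_n$ be independent uniform bits and let $X_{n+1}=g(X_1,\dots,X_n)$ for a Boolean function $g$. A PDG needs only one node for each subfunction obtained by fixing the first $i$ bits. Its size is therefore
$$O\Bigl(\sum_{i=0}^n\min\bigl(2^i,2^{2^{n-i}}\bigr)\Bigr)=O(2^n/n),$$
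as for ordered binary decision diagrams (Liaw & Lin 1992). The $2^{2^n}$ functions $g$ give distinct supports.

We now count the supports obtainable from junction trees of size at most $S$. Up to the names of the variables, the structure and zero pattern of such a tree can be described in $O(S)$ bits:

- The shape of the tree takes $O(S)$ bits.
- If $C$ has $d$ children, sort them by separator. Their separators form a multiset of $d$ subsets of $C$, which takes at most $d+2^{|C|}\le d+w(C)$ bits.
- The range sizes of the variables that first appear in $C$ sum to at most $w(C)$, so they take $O(w(C))$ bits.
- The zero pattern of the table of $C$ takes $w(C)$ bits.

There are at most $S$ variables, so identifying the observed ones takes $O(n\log S)$ further bits. Since tables are nonnegative, this description determines the support of the observed marginal. Some $g$ therefore requires $S+n\log S=\Omega(2^n)$, and hence $S=\Omega(2^n)=\Omega(m\log m)$. □

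## 7 Related Work

Exact compilation results like Jaeger's are known for arithmetic circuits (Darwiche 2003), AND/OR decision diagrams (Mateescu, Dechter & Marinescu 2008), and probabilistic sentential decision diagrams (Shen, Choi & Darwiche 2016). The last paper also shows that its representation has no polynomial-time operation for summing out variables. Leland and Choi (2025) prove that imposing determinism on general decomposable circuits has exponential cost even when approximation is allowed. Theorem 5.1(a) shows that for binary junction trees with a bounded number of hidden states per separator, the cost of passing to a PDG is quasi-polynomial.

The closest work is that of Feng and Meng (2026). For an $r$-state hidden Markov model with positive transition probabilities, they round the filter to obtain a deterministic-state generator with $O((T/\varepsilon)^{(r-1)/2})$ states for horizon $T$. Their constant depends on the transition probabilities. For two states they prove a power-law lower bound with a model-dependent exponent, by accumulating quantization losses with the chain rule.

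The case $s=1$ of Theorem 3.3 has the same upper exponent, with no positivity assumption and a constant independent of the tables. Theorem 4.5 shows that the exponent is sharp in the worst case for every $r$ and $s$, whatever forest the PDG uses. Their results have strengths that ours lack: their generator is time-homogeneous, and their lower bound applies to each fixed nondegenerate positive two-state model.

Quantized messages have been used for approximate inference (Gogate & Domingos 2011) and for reconstructing the root of a broadcast tree (Jain, Koehler, Liu & Mossel 2019). Chubarian and Turán (2020) approximate Bayesian network classifiers by decision diagrams. These works approximate particular queries or decisions, whereas we approximate the whole observed distribution. The exponent $(r-1)/2$ for a single quantization step, and the use of square-root coordinates, appear in Kartowsky and Tal (2017).

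Processing the larger subtree first is classical (Sethi & Ullman 1970). Berkholz, Micun and Razgon (2026) use it to simulate tree decision diagrams by ordered ones in quasi-polynomial size. Razgon (2014) proves a quasi-polynomial lower bound for exact representations of Boolean functions of small treewidth. Lemma 4.1 adapts the three-branch argument for the pathwidth of trees (Ellis, Sudborough & Turner 1994). What we add on the lower bound side is Lemma 4.2 and its use: all $(r-1)s$ real coordinates crossing a cut must be retained to high precision at once, and branching in the PDG cannot avoid this.

## 8 Conclusion

The linear compilation of junction trees into PDGs is the case without hidden variables of a more general bound. Each stored message with $r$ hidden states costs a factor of order $(K/\varepsilon)^{(r-1)/2}$, and in the worst case no PDG structure avoids these factors. For binary trees with bounded separators, linear size is retained at any fixed loss per clique. In the reverse direction, over bounded ranges, the worst-case overhead is logarithmic.

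Two questions remain open. We have not shown that the dependence on $q$ in (7) is optimal. Our lower bounds are also proved only for Kullback–Leibler divergence, and extending them to a fixed error in total variation would require a replacement for Lemma 4.4.
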